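# Sigmoid, Tanh and Softplus Networks Overfit Catastrophically Where Their Spectrum Predicts Benign Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of an interpolating network is commonly inferred from the spectrum of its kernel, by treating the features as Gaussian. We show that in a standard model this gives the opposite of the right answer. We study minimum norm interpolation by two-layer sigmoid, tanh and softplus networks with a random first layer, when the input covariance has eigenvalues of order $j^{-\gamma}$ with $1<\gamma<2$. For Gaussian covariates, we prove that the variance is at least $\exp(c(\log n)^{\gamma-1})$ times the noise level, with probability tending to one. This holds at all widths polynomially larger than the sample size $n$, and it survives polynomially small covariate noise. The spectral formula for the same kernel predicts a variance that tends to zero along sample sizes of logarithmic density one. Finally, we prove that the same network is consistent on Rademacher covariates with the same covariance. The lower bound comes from continuing the features to complex inputs and applying a harmonic measure estimate.

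## 1 Introduction

An estimator overfits *benignly* if it fits noisy labels exactly while its excess risk tends to zero. It overfits *catastrophically* if that risk diverges (Mallinar et al., 2022). In linear regression with independent subgaussian coordinates, the cost of fitting noise can be read from the covariance spectrum (Bartlett et al., 2020). Two lines of research seek a similar description for neural networks.

The first line applies the linear theory to the spectrum of the network's kernel (Bordelon et al., 2020; Simon et al., 2023). The resulting formula is known as the eigenlearning formula, or deterministic equivalent. It has been proved under concentration assumptions on the features (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024; Defilippis et al., 2024). It is also widely used where those assumptions are unverified, in particular to classify overfitting.

The second line looks for conditions on the inputs. Li, Zhou and Gretton (2021) consider a two-layer ReLU network with a random first layer of width $s$. Their covariates are subgaussian, have a summable power-law spectrum, and are slightly corrupted by noise. They state a variance bound of order $s/(nd)$ in dimension $d$, and ask what happens for sigmoid and softplus activations. The question is of practical interest: the covariance of CIFAR-10, for example, follows a power law with exponent about $1.3$ (Paquette et al., 2026).

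We answer this question for every exponent $\gamma\in(1,2)$. The answer shows that neither the spectral formula nor the input covariance decides whether overfitting is benign. Our contributions are the following.

- Theorem 1 proves that on Gaussian covariates the variance of the interpolator diverges with high probability, faster than every power of $\log n$.
- Theorem 2 proves that for the same kernel and distribution, the spectral formula tends to zero along sample sizes of logarithmic density one.
- Theorem 3 proves that the excess risk tends to zero if the Gaussian coordinates are replaced by random signs with the same variances.

To our knowledge, this is the first standard network and fixed input distribution for which the spectral formula is shown to predict benign overfitting while the true risk diverges.

### 1.1 Additional Related Work

The closest results on power-law Gaussian inputs concern polynomials. Wortsman and Loureiro (2025) describe the spectrum of polynomial kernels and study the risk for $\gamma<1$. Rizzi et al. (2026) evaluate deterministic equivalents for such kernels, and obtain a constant ridgeless variance for $\gamma>1$. Paquette et al. (2026) determine the spectrum of polynomial random features, and list both classical activations and the test error as open problems.

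Interpolation can be consistent on isotropic data of growing dimension (Ghorbani et al., 2021). In fixed dimension it is inconsistent for many kernels (Rakhlin and Zhai, 2019; Haas et al., 2023), but there the spectrum also predicts inconsistency. Limitations of Gaussian feature models in low dimension or under dependence are discussed by Tomasini et al. (2022), Barzilai and Shamir (2024) and Cheng et al. (2024). Wen et al. (2025) show that Gaussian equivalence can fail for random features under non-quadratic losses, while in their regime it remains valid for the squared loss. The failure we prove concerns the squared loss.

We use several known tools:

- the Hermite expansion of the Gaussian kernel (Zhu et al., 1998);
- exponential tilting and typical subspaces (Schumacher, 1995);
- inversion of the logistic convolution by imaginary shifts (Hirschman and Widder, 1955);
- the two-constants theorem (Ransford, 1995).

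The proof of Theorem 3 also uses the spectral splitting of Bartlett et al. (2020) and a least squares argument of Krieg and Ullrich (2021).

## 2 Background

### 2.1 Shallow Networks with Smooth Activations

Throughout, $\sigma(y)$ is one of
$$\frac1{1+e^{-y}},\qquad \tanh y,\qquad \log(1+e^y).$$
Neuron $l$ has a bias $b_l$ and weights $w_l$, with all entries independent $\mathcal N(0,1)$. The feature vector and kernel are
$$\mathbf z_x=s^{-1/2}\big(\sigma(b_l+w_l\cdot x)\big)_{l\le s},\qquad k_s(x,x')=\mathbf z_x^T\mathbf z_{x'}.$$
We allow $s=\infty$, with $k_\infty=\mathbb Ek_1$, and write $\mathcal H$ for the reproducing kernel Hilbert space of $k_\infty$. The model of Li et al. (2021) has no bias. We include one because a tanh network without it represents only odd functions.

### 2.2 Interpolator and the Excess Learning Risk

We observe covariates $x_i+\xi_i$ and labels $y_i$ for $i\le n$, where the $x_i$ are i.i.d. and the $\xi_i$ are covariate noise. The errors $y_i-f_*(x_i)$ are i.i.d. and independent of everything else, with mean zero and variance $\sigma_0^2>0$. Let $X$ denote the observed covariates, $Y$ the labels, and $K_s=k_s(X,X)$.

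**Definition 1 (Minimum Norm Estimator).** The least squares fit whose output weights have the smallest norm is
$$\tilde f(x)=k_s(x,X)K_s^\dagger Y.$$

Its excess risk $R(\tilde f)$ is the mean of $(\tilde f(x)-f_*(x))^2$ over the label noise and a fresh, uncorrupted $x$.

### 2.3 Bias-Variance Decomposition

Since the label noise is centered, $R(\tilde f)=\mathbf B_R+\mathbf V_R$, where
$$\mathbf B_R=\mathbb E_x\big(k_s(x,X)K_s^\dagger (f_*(x_i))_{i\le n}-f_*(x)\big)^2,\qquad \mathbf V_R=\sigma_0^2\,\mathbb E_x\|K_s^\dagger k_s(X,x)\|^2 .$$
Both terms depend on the training covariates and the first layer. Our probability statements refer to this randomness.

For $s=\infty$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the kernel's integral operator. The spectral prediction for $\mathbf V_R$ is
$$\mathbf V^{\rm spec}_n=\sigma_0^2\frac{\mathrm{df}_2(\kappa_n)}{n-\mathrm{df}_2(\kappa_n)},\qquad \mathrm{df}_p(\kappa)=\sum_j\Big(\frac{\mu_j}{\mu_j+\kappa}\Big)^p,\qquad \mathrm{df}_1(\kappa_n)=n. \tag{1}$$

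## 3 Main Results

We begin with the assumptions, in which $\alpha>0$ is an arbitrarily small constant.

**Assumption 1.** We have $x=(\sqrt{\lambda_j}\,u_j)_{j\le d}$, where the $u_j$ are i.i.d. with mean zero and variance one. The sequence $(\lambda_j)$ is fixed, and $\lambda_j\asymp j^{-\gamma}$ with $1<\gamma<2$.

This is the covariate model of Li et al. (2021). Any other fixed variance of the weights $w_l$ can be absorbed into $(\lambda_j)$.

**Assumption 2.** The dimension and width satisfy $n^\alpha\le d\le\infty$ and $n^{1+\alpha}\le s\le\infty$.

Both $d<n$ and $d>n$ are covered. When $d=s=\infty$, neither the distribution nor the kernel changes with $n$.

**Assumption 3.** The covariate noise is independent of the first layer, and $\mathbb E\|\xi_i\|^2\le n^{-\alpha}$.

This includes $\xi_i=0$. After decreasing $\alpha$, it also includes isotropic noise of coordinate variance $d^{-\zeta}$ for any $\zeta>1$, as in Li et al. (2021).

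### 3.1 Variance

Our main result (proof in Appendix B) is a diverging lower bound.

**Theorem 1.** *Let Assumptions 1–3 hold with Gaussian $u_j$. There is $c>0$ such that, with probability tending to one,*
$$R(\tilde f)\ \ge\ \mathbf V_R\ \ge\ \sigma_0^2\exp\big(c(\log n)^{\gamma-1}\big)$$
*for every square integrable $f_*$. The bound remains true if the integral defining $\mathbf V_R$ is restricted to $\|x\|\le1$. It also remains true if $K_s^\dagger$ is replaced by $(K_s+\lambda I)^{-1}$ with $0<\lambda\le n^{-\alpha}$.*

**Remark 1.** The divergence is therefore not caused by rare training samples, test points of large norm, or proximity to the interpolation threshold $s=n$. Taking $n^{1+\alpha}\le s=o(nd)$ shows that a variance bound of order $s/(nd)$ cannot hold for these networks.

**Remark 2.** Informally, the mechanism is as follows. The unlearned part of the kernel acts as a ridge whose size depends on the input. The sample resolves about $m=\log n$ coordinates, and frequencies of $\sigma$ up to about $m^{\gamma/2}$. Since the Fourier transform of $\sigma$ decays exponentially, the ridge is about $\exp(-cm^{\gamma/2})$.

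The norm of $m$ Gaussian coordinates has relative fluctuations of order $m^{-1/2}$. The logarithm of the ridge thus fluctuates by $\Delta=m^{(\gamma-1)/2}$, which diverges. The interpolator trusts labels at points with a small ridge much more than the others, although all labels are equally noisy. The proof shows that this costs at least $e^{c\Delta^2}$.

### 3.2 The Spectral Prediction

The next theorem (proof in Appendix C) shows that formula (1) misses this effect.

**Theorem 2.** *Let Assumption 1 hold with Gaussian $u_j$ and $d=s=\infty$. For every $0<\beta<1-\gamma/2$, the set $\mathcal N$ of sample sizes with*
$$\mathbf V_n^{\rm spec}\le\sigma_0^2(\log n)^{-\beta}$$
*has logarithmic density one. That is, $\sum_{n\le M,\,n\in\mathcal N}1/n\sim\log M$.*

Along $\mathcal N$, the predicted variance tends to zero and the true variance tends to infinity. The feature assumptions behind deterministic equivalents are therefore needed even to identify the type of overfitting.

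### 3.3 Convergence of the Excess Learning Risk for Rademacher Covariates

Random signs have no norm fluctuations, so Remark 2 suggests a different outcome for them. Our last theorem (proof in Appendix D) confirms this.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $u_j$ uniform on $\{-1,1\}$. Suppose that $\xi_i=0$ and that $\|f_*\|_{\mathcal H}$ is bounded. Then $\tilde f$ interpolates the data with probability tending to one, and $R(\tilde f)\to0$ in probability.*

Theorems 1 and 3 can be applied with the same network, target, label noise and input covariance. Both input laws have independent, symmetric, subgaussian coordinates. No criterion based on this information alone can separate benign from catastrophic overfitting.

## 4 Discussion

We have shown that three common smooth activations overfit catastrophically on Gaussian power-law data, although their spectrum predicts benign overfitting. On Rademacher data with the same covariance, they do overfit benignly.

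The results have limitations. We prove no matching upper bound in Theorem 1, and its divergence may be slow at practical sample sizes. It concerns the mean squared error, and does not say that the prediction is poor at most test points. Theorem 2 allows an exceptional set of sample sizes of logarithmic density zero. The case $\gamma\ge2$, covariate noise of constant norm, and training of the first layer are not covered.

## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.
- B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
- C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius. Characterizing overfitting in kernel ridgeless regression through the eigenspectrum. arXiv:2402.01297, 2024.
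- L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077, 2023.
- I. Hirschman, D. Widder. *The Convolution Transform*. Princeton, 1955.
- D. Krieg, M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.*, 2021.
- Z. Li, Z.-H. Zhou, A. Gretton. Towards an understanding of benign overfitting in neural networks. arXiv:2106.03212, 2021.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*, 2022.
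- T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.
- E. Paquette, K. L. Xiao, Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578, 2026.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- L. Rizzi, A. Wortsman Zurich, B. Loureiro. Learning between the peaks: Sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
- B. Schumacher. Quantum coding. *Phys. Rev. A*, 1995.
- J. Simon, M. Dickens, D. Karkada, M. DeWeese. The eigenlearning framework. *TMLR*, 2023.
- U. Tomasini, A. Sclocchi, M. Wyart. Failure and success of the spectral bias prediction for Laplace kernel ridge regression. *ICML*, 2022.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
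- G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325, 2025.
- A. Wortsman, B. Loureiro. Kernel ridge regression under power-law data: Spectrum and generalization. arXiv:2510.04780, 2025.
- H. Zhu, C. Williams, R. Rohwer, M. Morciniec. Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*, 1998.

## A Notation

The constants $c,C>0$ depend only on $\sigma$, $(\lambda_j)$ and $\alpha$, and may change between occurrences. All statements are for sufficiently large $n$ or $N$. "With high probability" means with probability tending to one.

We write $\mu_j(A)$ for the $j$th largest singular value of $A$, and $\|A\|_1$, $\|A\|_{HS}$ for its trace and Hilbert–Schmidt norms. We repeatedly use
$$\mu_{i+j}(A+B)\le\mu_i(A)+\mu_j(B),\quad \mu_{i+j}(AB)\le\mu_i(A)\mu_j(B),\quad \mu_j(A)\le\min\Big\{\frac{\|A\|_1}j,\frac{\|A\|_{HS}}{\sqrt j}\Big\}. \tag{2}$$
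Also, $\mu_{j+r}(A+B)\le\mu_j(A)$ if $B$ has rank at most $r$.

Let $\mathcal K$ be the complex $L^2$ space of one neuron $(b,w)$, and put $\phi(x)=\sigma(b+w\cdot x)\in\mathcal K$. Then $k_\infty(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\|\phi(x)-\phi(x')\|\le\|x-x'\|$. For a set $\mathcal A$ of inputs, let
$$T_{\mathcal A}=\mathbb E[\mathbf 1_{\mathcal A}(x)\,\phi(x)\otimes\phi(x)].$$
We write $T_\circ$ when $\mathcal A$ is the unit ball.

Put $a=\pi/2$ for tanh and $a=\pi$ otherwise. The classical Fourier representations are
$$\sigma(y)=\sigma(0)+\int_0^\infty\frac{\sin\omega y}{\sinh a\omega}\,d\omega,\qquad \sigma(y)=\sigma(0)+\frac y2+\int_0^\infty\frac{1-\cos\omega y}{\omega\sinh a\omega}\,d\omega, \tag{3}$$
the first for sigmoid and tanh, and the second for softplus.

To a large integer $N$ we associate
$$m=\lfloor\log N\rfloor,\qquad\Delta=m^{(\gamma-1)/2},\qquad\varsigma=\Delta^{-(\gamma-1)/8},\qquad\Xi=\varsigma\Delta^2 .$$
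Since $1<\gamma<2$, we have $\Delta^{3/2}\ll\Xi\ll\Delta^2\ll m^{\gamma/2}\ll m$, where $\ll$ means that the ratio tends to zero.

## B Proof of Theorem 1

In this appendix $x$ is Gaussian with infinitely many coordinates. For each large $N$, Lemmas 1–4 below construct a number $\theta$, a subspace $U\subset\mathcal K$, sets $\mathcal A_\Gamma$ for $\sqrt\Delta\le\Gamma\le\Delta$, and a set $\mathcal A\subset\mathcal A_{\sqrt\Delta}$. With $Q$ the projection onto $U^\perp$, they have the following properties.

- **(P1)** We have $\log(1/\theta)\asymp m^{\gamma/2}$, $\dim U\le N$ and $\mathbb P(x\notin\mathcal A_\Gamma)\le Ce^{-c\Gamma^2}$. On $\mathcal A_\Gamma$, we have $\|Q\phi(x)\|^2\le\theta e^{C\Gamma\Delta}$.
- **(P2)** We have $\mu_{30N}(T_{\mathcal A})\ge\theta e^{-C\Xi}/N$.
- **(P3)** There is a constant $c_0>0$ such that, for every operator $M$ on $\mathcal K$ with $\|M\|\le1$ and $MU=0$,
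$$\operatorname{Tr}(MT_{\mathcal A}M^*)\ge\theta e^{-c_0\Delta^2}\quad\Longrightarrow\quad\operatorname{Tr}(MT_\circ M^*)\ge\theta e^{c_0\Delta^2}.$$

*Proof of Theorem 1.* Choose $N=N_n$ with $\Xi\ll\log(n/N)\ll\Delta^2$. Then $N=n^{1-o(1)}$ and $\theta=n^{-o(1)}$. In Steps 1–3 we take $d=s=\infty$ and $\xi_i=0$.

*Step 1: the empirical operator.* Put
$$\hat T=\frac1n\sum_i\mathbf 1_{\mathcal A}(x_i)\,\phi(x_i)\otimes\phi(x_i),\qquad\bar\theta=\theta e^{\Xi}.$$
By (P1), $\|Q\phi\|^2\le\bar\theta$ on $\mathcal A$. Hence $\mu_{2N}(\hat T)$ and $\mu_{2N}(T_{\mathcal A})$ are at most $\bar\theta/N$, and
$$\mathbb E\|Q(\hat T-T_{\mathcal A})Q\|_{HS}^2\le\bar\theta^2/n.$$
Removing the two factors $Q$ changes the operator by rank at most $2N$. So Markov's inequality gives $\mu_{3N}(\hat T-T_{\mathcal A})\le\theta e^{C\Xi}/\sqrt{nN}$ with high probability. By (2),
$$\mu_{7N}\big(T_{\mathcal A}^{1/2}(\hat T-T_{\mathcal A})T_{\mathcal A}^{1/2}\big)\le\frac{\theta^2e^{C\Xi}}{N^2}\sqrt{\frac Nn}.$$
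By (P2) and the choice of $N$, this is negligible compared with $\mu_{30N}(T_{\mathcal A}^2)$. Therefore
$$\mu_{20N}\big(\hat T^{1/2}T_{\mathcal A}\hat T^{1/2}\big)=\mu_{20N}\big(T_{\mathcal A}^{1/2}\hat TT_{\mathcal A}^{1/2}\big)\ge\theta^2e^{-C\Xi}/N^2. \tag{4}$$

*Step 2: amplification.* In the span of the top $20N$ eigenvectors of $\hat T^{1/2}T_{\mathcal A}\hat T^{1/2}$, choose an $N$-dimensional subspace orthogonal to

- the space $\hat T^{1/2}U$,
- the top $2N$ eigenvectors of $\hat T$, and
- the top $10N$ eigenvectors of $\hat T^{1/2}T_\circ\hat T^{1/2}$.

This is possible because there are at most $13N$ constraints. Let $\Pi$ project onto this subspace, and set $M=(N/\bar\theta)^{1/2}\Pi\hat T^{1/2}$. Then $MU=0$ and $\|M\|\le1$, and (4) gives $\operatorname{Tr}(MT_{\mathcal A}M^*)\ge\theta e^{-C\Xi}$. By (P3),
$$\theta e^{c_0\Delta^2}\le\operatorname{Tr}(MT_\circ M^*)\le\frac{N^2}{\bar\theta}\,\mu_{10N}\big(\hat T^{1/2}T_\circ\hat T^{1/2}\big).$$

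Define $G:\mathbb C^n\to L^2(x)$ by $(Gy)(x)=\mathbf 1_{\|x\|\le1}\sum_iy_ik_\infty(x,x_i)$. Its squared singular values are the eigenvalues of
$$T_\circ^{1/2}\Big(\sum_i\phi(x_i)\otimes\phi(x_i)\Big)T_\circ^{1/2}\succeq n\,T_\circ^{1/2}\hat TT_\circ^{1/2}.$$
Thus
$$\mu_{10N}(G)^2\ge n\theta^2e^{c_0\Delta^2}/N^2. \tag{5}$$

*Step 3: the kernel matrix.* Choose $\Gamma$ with $\log(n/N)\ll\Gamma^2\ll\Delta^2$. By (P1) and Markov's inequality, with high probability at most $N$ training points lie outside $\mathcal A_\Gamma$. The operator with rows $\phi(x_i)$ then differs by rank at most $2N$ from the one with rows $\mathbf 1_{\mathcal A_\Gamma}(x_i)Q\phi(x_i)$. Hence
$$\mu_{3N}(K_\infty)\le n\theta e^{C\Gamma\Delta}/N=\theta e^{o(\Delta^2)}. \tag{6}$$

*Step 4: finite dimension, noise and finite width.* Let $x'$ consist of the first $d$ coordinates of $x$. Let $x_i'$ be the first $d$ coordinates of $x_i$, plus $\xi_i$. Then $\mathbb E\|x-x'\|^2$ and $\mathbb E\|x_i-x_i'\|^2$ are at most $n^{-c}$.

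We keep $G$ and $K_\infty$ for the operators of Steps 2 and 3. The operators of the actual model are $K'=(k_s(x_i',x_j'))_{ij}$ and
$$(G'y)(x)=\mathbf 1_{\|x\|\le1}\sum_iy_ik_s(x',x_i').$$

Each of $G$ and $K_\infty$ is a product of two Hilbert–Schmidt feature operators. Since $\phi$ is Lipschitz, changing the covariates changes them in trace norm by $O_{\mathbb P}(n^{1/2-c})$ and $O_{\mathbb P}(n^{1-c})$, respectively. Moreover,
$$\operatorname{Var}k_s(v,v')\le C(1+\|v\|^2)(1+\|v'\|^2)/s .$$
So passing to width $s$ changes them in Hilbert–Schmidt norm by $O_{\mathbb P}(\sqrt{n/s})$ and $O_{\mathbb P}(n/\sqrt s)$. By (2), with high probability,
$$\mu_{2N}(G'-G)\le n^{-1/2-c},\qquad\mu_{2N}(K'-K_\infty)\le n^{-c}.$$
As $\theta=n^{-o(1)}$, (5) and (6) give
$$\mu_{8N}(G')^2\ge\frac{n\theta^2e^{c_0\Delta^2}}{4N^2},\qquad\mu_{5N}(K')\le\theta e^{o(\Delta^2)}.$$

*Step 5: conclusion.* Since $\ker K'\subset\ker G'$, we have $G'=(G'K'^\dagger)K'$. Since $\|x'\|\le\|x\|$, the contribution of the unit ball to $\mathbf V_R/\sigma_0^2$ is at least
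$$\|G'K'^\dagger\|_{HS}^2\ge N\mu_N(G'K'^\dagger)^2\ge N\frac{\mu_{8N}(G')^2}{\mu_{5N}(K')^2}\ge e^{(c_0-o(1))\Delta^2}.$$
Finally, $\Delta^2\sim(\log n)^{\gamma-1}$. For the ridge estimator, repeat this step with $K'+\lambda I$, noting that $\lambda\le\theta$. ∎

### B.1 The Critical Frequency

Fix $\tau_0\in(0,1/2)$ with $\gamma(1-\tau_0)>1$. Put $J=\lfloor\sqrt\Delta\rfloor$ and $I=\{m+1,\dots,2m\}$. In the rest of Appendix B, sums and products over $j$ run over $j>J$ unless stated otherwise.

Given $\omega_0>0$ and $\varepsilon\in[0,\tau_0]$, put $v_j=\omega_0^2\lambda_j$ and define $E_j>0$ by
$$v_j=\frac{\coth((1-\varepsilon)E_j/2)}{2\sinh E_j}. \tag{7}$$
The right side decreases from $\infty$ to $0$, so $E_j$ is well defined.

Let $\mathsf p$ be the law of $\mathbf k=(k_j)_{j>J}$, where the $k_j\ge0$ are independent geometric variables with ratios $e^{-(1-\varepsilon)E_j}$. Put $H(\mathbf k)=\sum_jE_jk_j$ and $L=\mathbb E_{\mathsf p}H$, and let $\mathsf S$ be the entropy of $\mathsf p$. The estimates below show that $L$ and $\mathsf S$ are finite and that $\mathbf k$ is almost surely finitely supported. Then
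$$\mathsf p(\mathbf k)=e^{-\mathsf S-(1-\varepsilon)(H(\mathbf k)-L)}. \tag{8}$$

For $\tau\in[0,\tau_0]$, write $q_j=e^{-E_j}$ and $\varrho_j=e^{-(1-\tau)E_j}$, and define
$$A_j(\tau)=\tfrac12\log\frac{1-q_j^2}{1-\varrho_j^2},\quad B_j(\tau)=\frac{2\varrho_j\sinh E_j}{1+\varrho_j}-(1-q_j),\quad D_j(\tau)=\frac{2\varrho_j\sinh E_j}{1-\varrho_j}+(1-q_j).$$
Note that $A_j(0)=B_j(0)=0$. Finally, put $A=\sum_jA_j$ and $r_j=(1+E_j)^3e^{-(1-\tau_0)E_j}$.

**Lemma 1.** *One can choose $\omega_0$ and $\varepsilon$ so that*
$$\mathsf S=\log N+\Delta/4,\qquad\sum_jv_jB_j(\varepsilon)=a\omega_0. \tag{9}$$
*For this choice, the following hold uniformly in $\tau$.*

*(a) $\omega_0\asymp m^{\gamma/2}$ and $\varepsilon\sqrt m\asymp\Delta$.*

*(b) $r_j\le C$ and $\sum_jr_j\le Cm$. The quantities $|A_j''|$, $v_jB_j'$, $v_j|B_j''|$ and the second and third moments of $E_jk_j$ lie in $[0,Cr_j]$. For $j\in I$, the quantities $v_j,E_j,r_j,B_j'$ are of order one, and $D_j,D_j',D_j''$ are bounded.*

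*(c) $L=A'(\varepsilon)+\sum_jv_jB_j'(\varepsilon)$, and*
$$\theta:=\exp\big(A(\varepsilon)-\varepsilon L-a\omega_0\big)=\exp\big(-2a\omega_0+O(\Delta^2)\big).$$

*Proof.* Uniformly in $\varepsilon$, equation (7) gives $E_j\asymp v_j^{-1/2}$ when $v_j\ge1$. When $v_j\le1$, it gives $E_j\ge c$ and $e^{-E_j}\asymp v_j$. In these two cases the entropy of $k_j$ is of order $1+\log v_j$ and $v_j^{1-\varepsilon}(1+\log(1/v_j))$, respectively.

Since $v_j\asymp\omega_0^2j^{-\gamma}$ and $\gamma(1-\tau_0)>1$, summation gives $\mathsf S\le C\omega_0^{2/\gamma}$ for $\omega_0\ge1$. It also gives $\mathsf S\ge c\omega_0^{2/\gamma}$ when $\omega_0^{2/\gamma}\ge J$.

The entropy is jointly continuous and strictly increasing in $\omega_0$. So the first equation in (9) defines a continuous function $\omega_0(\varepsilon)\asymp m^{\gamma/2}$. In particular, $v_j\asymp(m/j)^\gamma$. Part (b) follows from these estimates and the formulas
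$$A_j'=\frac{E_j\varrho_j^2}{1-\varrho_j^2},\qquad v_jB_j'=\coth\Big(\frac{(1-\varepsilon)E_j}2\Big)\frac{E_j\varrho_j}{(1+\varrho_j)^2}. \tag{10}$$

By (b), the continuous function $\varepsilon\mapsto\omega_0^{-1}\sum_jv_jB_j(\varepsilon)$ is of order $\varepsilon m^{1-\gamma/2}$. It therefore equals $a$ at some $\varepsilon\asymp m^{\gamma/2-1}$. This proves (9) and (a).

At $\tau=\varepsilon$, the two terms in (10) add up to $E_j\varrho_j/(1-\varrho_j)=\mathbb E_{\mathsf p}E_jk_j$. Thus the function $A+\sum_jv_jB_j$ vanishes at $0$, has derivative $L$ at $\varepsilon$, and has second derivative $O(m)$. Hence $A(\varepsilon)+a\omega_0=\varepsilon L+O(\varepsilon^2m)$, which proves (c). ∎

*Expansion of plane waves.* Let $h_k$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Mehler's formula states that, for complex $t,t'$ and $0<\varrho<1$,
$$\sum_k\varrho^kh_k(t)h_k(t')=(1-\varrho^2)^{-1/2}\exp\frac{2\varrho tt'-\varrho^2(t^2+t'^2)}{2(1-\varrho^2)}.$$
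For a complex square summable sequence $\zeta$ and finitely supported $\mathbf k$, put $e_\zeta=\exp(i\sum_jw_j\zeta_j)$ and
$$F_{\mathbf k}(\zeta)=\prod_j(1-q_j^2)^{1/4}q_j^{k_j/2}e^{-(1-q_j)\zeta_j^2/2}\,h_{k_j}\big(\sqrt{2\sinh E_j}\,\zeta_j\big).$$
Mehler's formula with $\varrho=q_j$ gives $\sum_{\mathbf k}F_{\mathbf k}(\zeta)\overline{F_{\mathbf k}(\zeta')}=\langle e_\zeta,e_{\zeta'}\rangle$. So $e_\zeta\mapsto F(\zeta)$ extends to an isometry $\iota:L^2(w_{>J})\to\ell^2$. With $\varrho=\varrho_j$, the formula gives
$$\sum_{\mathbf k}e^{\tau H(\mathbf k)}|F_{\mathbf k}(\zeta)|^2=\exp\Big(A(\tau)+\sum_j\big[B_j(\tau)(\Re\zeta_j)^2+D_j(\tau)(\Im\zeta_j)^2\big]\Big). \tag{11}$$

*The subspace.* Let $U=U_1\otimes U_2$. Here $U_1$ consists of the polynomials of degree at most $m^5$ in $(b,w_{\le J})$. The space $U_2$ is the image under $\iota^*$ of the sequences supported on $\{H\le L-\Delta\}$. By (8) and (9),
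$$\dim U\le(m^5+1)^{J+1}e^{\mathsf S-\Delta/2}\le N.$$

*The typical sets.* Let $\mathcal A_\Gamma$ be the set of $x$ with $\|x\|\le m$ for which
$$\Big|\sum_jc_j(u_j^2-1)\Big|\le\Gamma\sqrt m \tag{12}$$
holds for each of the five sequences
$$c_j=\varepsilon^{-1}v_jB_j(\varepsilon),\quad \varepsilon^{-1}v_jB_j(\varepsilon)\mathbf 1_I(j),\quad v_jB_j'(\varepsilon),\quad r_j,\quad\mathbf 1_I(j).$$
All five are bounded by $Cr_j$, so Bernstein's inequality gives $\mathbb P(x\notin\mathcal A_\Gamma)\le Ce^{-c\Gamma^2}$. We set $\mathcal A=\mathcal A_{\sqrt\Delta}\cap\{\|x\|\le1/2\}$.

### B.2 Approximation at Complex Inputs

Define $\bar\sigma$ by restricting the integrals in (3) to $[\theta,3\omega_0]$ and replacing $y/2$ by $\sin(\theta y)/(2\theta)$. Then $\bar\sigma(y)=\int e^{i\omega y}\nu(d\omega)$ for a complex measure $\nu$ on $[-3\omega_0,3\omega_0]$. Its total variation on $[-1,1]$ is at most $C/\theta$. Elsewhere it has a density of modulus at most $Ce^{-a|\omega|}$.

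Put $\bar\phi(x)=\bar\sigma(b+w\cdot x)$, which is also defined for complex $x$. For real $y$ we have $|\sigma(y)-\bar\sigma(y)|\le C\theta(1+|y|^3)$, because $e^{-3a\omega_0}\le\theta$. Hence
$$\|\phi(x)-\bar\phi(x)\|^2\le\theta^{3/2}\qquad\text{for real $x$ with }\|x\|\le m. \tag{13}$$

For $z\in\mathbb C$, let $x^z$ be $x$ with its coordinates in $I$ multiplied by $1+z$. Put $\ell=\sum_{j\in I}v_jB_j(\varepsilon)\asymp\varepsilon m$. The next lemma at $z=0$, together with (13), completes the proof of (P1).

**Lemma 2.** *For $x\in\mathcal A_\Gamma$ and $|z|\le\varepsilon$,*
$$\|Q\bar\phi(x^z)\|^2\le\theta\exp\big(2\ell\,\Re z+Cm|z|^2+C\Gamma\Delta\big).$$

*Proof.* Put
$$g(\tau)=\omega_0^2\sum_j\big[B_j(\tau)(\Re x_j^z)^2+D_j(\tau)(\Im x_j^z)^2\big].$$
Lemma 1 and (12) give
$$g(\varepsilon)=a\omega_0+2\ell\,\Re z+O(m|z|^2+\Gamma\Delta),\qquad A'(\varepsilon)+g'(\varepsilon)-L=O(m|z|+\Gamma\sqrt m),$$
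$$g'(\varepsilon)\ge cm,\qquad|A''|+|g''|\le Cm,\qquad0\le g(0)\le Cm|z|^2 .$$
Write $|\omega|=\omega_0(1+t)$ with $-1\le t\le2$. By (11), for every $\tau\in[0,\tau_0]$,
$$e^{-2a|\omega|}\operatorname{dist}(e_{\omega x^z},U_2)^2\le e^{-2a|\omega|}\sum_{H(\mathbf k)>L-\Delta}|F_{\mathbf k}(\omega x^z)|^2\le e^{\Delta+\Theta(t,\tau)},$$
where
$$\Theta(t,\tau)=-2a\omega_0(1+t)-\tau L+A(\tau)+(1+t)^2g(\tau).$$
By the definition of $\theta$,
$$\Theta(t,\varepsilon)=\log\theta+a\omega_0t^2+(1+t)^2(g(\varepsilon)-a\omega_0),$$
$$\partial_\tau\Theta(t,\varepsilon)=A'(\varepsilon)+g'(\varepsilon)-L+t(2+t)g'(\varepsilon).$$

Let $c_1\le\tau_0/2$ be a small constant. For $t\le\varepsilon/c_1$, choose $\tau=\varepsilon-c_1t\in[0,\tau_0]$. Taylor's formula and $2+t\ge1$ give
$$\begin{aligned}\Theta(t,\tau)\le{}&\log\theta+2\ell\,\Re z+C(m|z|^2+\Gamma\Delta)\\&+C|t|(m|z|+\Gamma\sqrt m)-t^2\big(cc_1m-Cc_1^2m-a\omega_0\big).\end{aligned}$$
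Since $\omega_0=o(m)$, we can fix $c_1$ so that the last bracket is at least a positive multiple of $m$. We absorb the term in $|t|$ by Young's inequality and use $\Gamma^2\le\Gamma\Delta$. This yields
$$\Theta(t,\tau)\le\log\theta+2\ell\,\Re z+C(m|z|^2+\Gamma\Delta)-cmt^2. \tag{14}$$
For $t>\varepsilon/c_1$, choose $\tau=0$. Then $\Theta(t,0)\le\Theta(\varepsilon/c_1,0)+9g(0)$, so (14) holds without its last term.

The full plane wave $e^{i\omega(b+w\cdot x^z)}$ is the product of $e_{\omega x^z}$ and the unit vector $e^{i\omega(b+w_{\le J}\cdot x_{\le J})}$. The squared norm of the latter is distributed over Hermite degrees as a Poisson variable of mean $\omega^2(1+\|x_{\le J}\|^2)\le m^4$. Its squared distance from $U_1$ is thus at most $e^{-m^5}$. This is negligible, since $\|e_{\omega x^z}\|^2\le e^{C\Delta^2}$.

Now integrate against $|\nu|$ using the triangle inequality. The range $|\omega|\ge1$ costs a factor $C\omega_0$. On $|\omega|\le1$ we have $t\le-1/2$, so the last term of (14) absorbs the mass $C/\theta=e^{o(m)}$. ∎

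### B.3 Lower Bound on the Eigenvalues

**Lemma 3.** *Property (P2) holds.*

*Proof.* We first treat the single frequency $\omega_0$, and then extract it from $\sigma$.

Let $Z(x)$ be the value of (11) at $\tau=\varepsilon$ and $\zeta=\omega_0x$. Define a unit vector $\psi(x)\in\ell^2$ by
$$\psi_{\mathbf k}(x)=Z(x)^{-1/2}e^{\varepsilon H(\mathbf k)/2}F_{\mathbf k}(\omega_0x).$$
With $\varrho=e^{-(1-\varepsilon)E_j}$ and $t=\sqrt{2\sinh E_j}\,\omega_0x_j$, its $j$th factor is
$$(1-\varrho^2)^{1/4}\varrho^{k_j/2}e^{-\varrho t^2/(2+2\varrho)}h_{k_j}(t).$$
By (7), $t$ is centered Gaussian with variance $(1+\varrho)/(1-\varrho)$. Its density times $e^{-\varrho t^2/(1+\varrho)}$ is proportional to the standard Gaussian density. Hermite orthogonality therefore gives
$$\mathbb E\,\psi_{\mathbf k}\psi_{\mathbf l}=\mathsf p(\mathbf k)\,\mathbf 1_{\mathbf k=\mathbf l}. \tag{15}$$

Under $\mathsf p$, the variance of $H$ is of order $m$, and the third moments of its summands add up to $O(m)$. The Berry–Esseen error is thus $O(m^{-1/2})$. For a large constant $C_1$, the set $\mathcal I=\{|H-L|\le C_1\}$ consequently has $\mathsf p(\mathcal I)\ge m^{-1/2}$. By (8), $\mathsf p\asymp e^{-\mathsf S}$ on $\mathcal I$, so $|\mathcal I|\ge ce^{\mathsf S}/\sqrt m$.

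Let $\mathcal B_1=\{\|x_{\le J}\|\le1/\omega_0\}$. Let $\mathcal B_2$ be the event that $\|x_{>J}\|\le\varsigma/2$ and that (12) holds with $\Gamma=\sqrt\Delta$. These events are independent. Their intersection $\mathcal B$ lies in $\mathcal A\cap\{\|x\|\le\varsigma\}$. We have $\mathbb P(\mathcal B_1)\ge(c/\omega_0)^J\ge e^{-\Xi}$. Since $\mathbb E\|x_{>J}\|^2\le C\varsigma^4$, Gaussian concentration and Bernstein's inequality give $\mathbb P(\mathcal B_2^c)\le1/m$.

Inserting $\mathbf 1_{\mathcal B_2}$ in (15) subtracts a positive matrix of trace at most $1/m$. Restricted to $\mathcal I$, the remaining matrix therefore has at least $|\mathcal I|-Ce^{\mathsf S}/m\ge40N$ eigenvalues above $ce^{-\mathsf S}$. On $\mathcal I$ we have $e^{-\varepsilon H}\asymp e^{-\varepsilon L}$. On $\mathcal B_2$, equations (9) and (12) give
$$Z(x)e^{-\varepsilon L}\ge\theta e^{2a\omega_0-C\Delta^{3/2}}.$$
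Hence the random vector $\chi(x)=\mathbf 1_{\mathcal B}(x)\,e^{-\omega_0^2\|x_{\le J}\|^2/2}e_{\omega_0x}$ satisfies
$$\mu_{40N}(\mathbb E\,\chi\otimes\chi)\ge\theta e^{2a\omega_0-C\Xi}/N\ge e^{-C\Delta^2}/N. \tag{16}$$

To extract this frequency, let $W$ be the convolution of $\mathbf 1_{[-\sqrt\Xi,\sqrt\Xi]}$ with the $\mathcal N(0,\varsigma^2)$ density. It is entire, and for real $y,y'$,
$$|W(y+iy')|\le\exp\frac{y'^2-(|y|-\sqrt\Xi)_+^2}{2\varsigma^2}. \tag{17}$$
Put $P(y)=e^{i\omega_0y}W(y)$ and $p(y)=\frac i{2\pi}\big(P(y-ia)-P(y+ia)\big)$.

Sigmoid and tanh have period $2ia$. Their poles are the odd multiples of $ia$, and are simple with residue one. The residue theorem for $t\mapsto P(t)\sigma(y-t+ia)$ on the strip $|\Im t|\le a$ gives
$$\int p(-b)\,\sigma(y+b)\,db=P(y).$$
For softplus, replace $p$ by $p'$. The same identity then follows by integration by parts.

Define $\mathcal R:\mathcal K\to L^2(w_{>J})$ by $\mathcal Rf=\mathbb E_{w_{\le J}}\int p(-b)f(b,w)\,db$. By Cauchy–Schwarz, (17) and $\varsigma^{-2}\le\Xi$,
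$$\|\mathcal R\|^2\le C\int|p(b)|^2e^{b^2/2}\,db\le e^{2a\omega_0+C\Xi}.$$
For $p'$, we also used Cauchy's estimate on discs of radius $1/\omega_0$.

We have $\mathcal R\phi(x)=\mathbb E_{w_{\le J}}P(w\cdot x)$. For $x\in\mathcal B$, we also have $\chi(x)=\mathbb E_{w_{\le J}}e^{i\omega_0w\cdot x}$ and $\|x\|\le\varsigma$. Therefore
$$\|\mathcal R\phi(x)-\chi(x)\|^2\le\mathbb E_w\big(1-W(w\cdot x)\big)\le2e^{-\Xi/(4\varsigma^2)}=2e^{-\Delta^2/(4\varsigma)}.$$
This is negligible compared with $e^{-C\Delta^2}$. Applying (2) to the corresponding feature operators and using (16), we get
$$\mu_{30N}(\mathcal RT_{\mathcal B}\mathcal R^*)\ge\theta e^{2a\omega_0-C\Xi}/N.$$
Divide by $\|\mathcal R\|^2$ and use $T_{\mathcal A}\succeq T_{\mathcal B}$. ∎

### B.4 Amplification under Dilation

**Lemma 4.** *Property (P3) holds.*

*Proof.* Suppose that $M$ satisfies the hypothesis but not the conclusion. Define
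$$h(z)=\log\Big(\theta^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal A}(x)\,\|e^{-\ell z}M\bar\phi(x^z)\|^2\big]\Big).$$
This is the logarithm of the squared norm of an entire function with values in a Hilbert space, so it is subharmonic. By the hypothesis and (13),
$$h(0)\ge-(c_0+o(1))\Delta^2.$$

Let $r=\rho\varepsilon$ for a small constant $\rho$. Since $M=MQ$ and $\|M\|\le1$, Lemma 2 gives
$$h(z)\le(C\rho^2+o(1))\Delta^2\qquad\text{for }|z|\le r.$$

Now let $z\in[r/2,r]$ be real and $x\in\mathcal A$. Then $\|x^z\|\le1$. At the point $x^z$, the density of the dilated law with respect to the original law is
$$(1+z)^{-m}\exp\Big((z+z^2/2)\sum_{j\in I}u_j^2\Big)\le\exp\big(Cmz^2+C\Delta^{3/2}\big),$$
by (12). Changing variables, and using (13) and the failure of the conclusion, we obtain
$$h(z)\le(C\rho^2+c_0+o(1))\Delta^2-\ell r\qquad\text{for }z\in[r/2,r].$$

We have $\ell r\ge c\rho\Delta^2$. The two-constants theorem (Lemma 6) therefore gives
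$$-c_0\le C\rho^2+c_0-c\vartheta\rho+o(1).$$
Fix $\rho$ so that $C\rho^2\le c\vartheta\rho/2$, and then take $c_0=c\vartheta\rho/8$. This is a contradiction. All the estimates are uniform in $M$. ∎

## C Proof of Theorem 2

*Proof.* Properties (P1) and (P2) give $\mu_N\ge N^{-1}\exp(-C(\log N)^{\gamma/2})$ for all large $N$. Since $\mathrm{df}_1(\mu_{2M})\ge M$, we have $\kappa_M\ge\mu_{2M}$.

Define $\kappa_t$ by (1) for real $t\ge1$, and put $g(t)=\mathrm{df}_2(\kappa_t)/t\in(0,1)$. The identity $-\kappa\,\mathrm{df}_1'=\mathrm{df}_1-\mathrm{df}_2$ gives
$$-\frac{d\log(t\kappa_t)}{d\log t}=\frac{g(t)}{1-g(t)}\ge g(t).$$
Hence
$$\int_1^Mg(t)\frac{dt}t\le\log\frac{\kappa_1}{M\kappa_M}\le C(\log M)^{\gamma/2}.$$
As $tg(t)$ is increasing, $g(n)/n\le4\int_n^{n+1}g(t)\,dt/t$. So the sum of $1/n$ over those $2\le n\le M$ with $g(n)>\frac12(\log n)^{-\beta}$ is at most $C(\log M)^{\beta+\gamma/2}=o(\log M)$. For every other $n\ge3$,
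$$\mathbf V_n^{\rm spec}=\sigma_0^2\frac{g(n)}{1-g(n)}\le\sigma_0^2(\log n)^{-\beta}.\qquad∎$$

## D Proof of Theorem 3

The kernel is unchanged when a coordinate changes sign in both arguments. It therefore has an expansion
$$k_\infty(x,x')=\sum_S\hat k_S\,\chi_S(u)\chi_S(u'),\qquad\chi_S(u)=\prod_{j\in S}u_j,$$
over finite sets $S$, with $\hat k_S\ge0$ and $\sum_S\hat k_S\le C$. Put
$$\Psi(\kappa)=\sum_S\min(\hat k_S,\kappa),\qquad M(\kappa)=\sum_{\hat k_S\le\kappa}\hat k_S,\qquad\delta=(\log n)^{-(2-\gamma)/4}.$$

*Proof of Theorem 3.* Lemma 5 below shows that, uniformly for $n^{-20}\le\kappa\le n^{-1/2}$,
$$n^{-o(1)}\le\Psi(\kappa)=o(1),\qquad\Psi(\kappa/2)\ge(1-C\delta)\Psi(\kappa). \tag{18}$$
Consequently
$$\Psi(\kappa)-M(\kappa)=\kappa\,\#\{S:\hat k_S>\kappa\}\le2\big(\Psi(\kappa)-\Psi(\kappa/2)\big)\le C\delta\Psi(\kappa). \tag{19}$$
Choose $\kappa_0=n^{-1-o(1)}$ with $\Psi(\kappa_0)=n\kappa_0=:\eta$. Then $\eta\to0$. Let $x_0$ be the test point, and let $\bar K$ be the infinite-width kernel matrix of $x_0,\dots,x_n$.

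*Step 1: small eigenvalues.* Let $\kappa=\kappa_0/\ell$ with $1\le\ell\le n^{15}$. By (18) and (19), $M(\kappa)\ge(1-o(1))\eta\,\ell^{-C\delta}$.

Keeping only the terms with $\hat k_S\le\kappa$ gives $\bar K\succeq M(\kappa)I+O$, where $O$ has zero diagonal and
$$\mathbb E\|O\|_{HS}^2\le(n+1)n\kappa M(\kappa).$$
For fixed $t\in(0,1/2]$, the expected fraction of eigenvalues of $\bar K$ below $(1-t)M(\kappa)$ is therefore at most
$$\frac{n\kappa}{t^2M(\kappa)}\le2t^{-2}\ell^{-1/2}. \tag{20}$$
Put $\eta_-=M(\kappa_0n^{-15})/2=n^{-o(1)}$. By (20), the event $\mathcal G=\{\bar K\succeq\eta_-I\}$ has probability at least $1-n^{-6}$. On $\mathcal G$, write $\Omega=\bar K^{-1}$.

Apply (20) at the scales $\ell=2^i\log n$ up to $n^{15}$. This gives
$$\mathbb E\,\mathbf 1_{\mathcal G}\frac{\operatorname{Tr}(\eta^2\Omega^2)}{n+1}\le\frac{(1+o(1))(\log n)^{2C\delta}}{(1-t)^2}+Ct^{-2}\sum_{i\ge0}(2^i\log n)^{2C\delta-1/2}.$$
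Let $n\to\infty$ and then $t\to0$. By exchangeability,
$$\limsup_n\ \mathbb E\,\mathbf 1_{\mathcal G}\,\eta^2(\Omega^2)_{00}\le1. \tag{21}$$

*Step 2: the diagonal entry.* On $\mathcal G$,
$$\Omega_{00}^{-1}=\min_v\Big\|\phi(x_0)-\sum_{i\ge1}v_i\phi(x_i)\Big\|^2.$$
Put $\kappa_1=\kappa_0\log^2n$. By (18) and (19), $M(\kappa_1)\le(1+o(1))\eta$, and the number $r$ of sets with $\hat k_S>\kappa_1$ is at most $C\delta n/\log^2n$.

Let $\mathbf X$ be the $n\times r$ matrix of these characters on the training sample. Let $K_{\rm tail}$ be the training kernel matrix of the remaining terms. By Lemma 7, with probability at least $1-n^{-10}$,
$$\mathbf X^T\mathbf X\succeq\tfrac n2I,\qquad\|K_{\rm tail}\|\le2\eta\log^2n .$$
The vector $v=\mathbf X(\mathbf X^T\mathbf X)^{-1}(\chi_S(u_0))_S$ reproduces all $r$ characters at $x_0$, and $\|v\|^2\le2r/n$. Hence
$$\Omega_{00}^{-1/2}\le M(\kappa_1)^{1/2}+\|v\|\,\|K_{\rm tail}\|^{1/2}\le(1+o(1))\sqrt\eta. \tag{22}$$

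*Step 3: finite width.* Let $\bar K_s$ be the width-$s$ kernel matrix of the same points, and condition on covariates in $\mathcal G$. Then $\Omega^{1/2}\bar K_s\Omega^{1/2}$ is an average of $s$ independent positive rank-one matrices with mean $I$.

Discard the neurons for which one of the $n+1$ outputs exceeds $\log^2n$ in modulus. By Gaussian tails, their contribution has expected trace at most $n^{-100}$. The remaining rank-one matrices have norm at most $n^{1+o(1)}$. We may assume $\alpha\le1$. Lemma 7 and Markov's inequality then give
$$\|\Omega^{1/2}\bar K_s\Omega^{1/2}-I\|\le n^{-\alpha/3}$$
with probability at least $1-n^{-10}$. Thus $\Omega_s=\bar K_s^{-1}$ satisfies $\|\Omega_s-\Omega\|=o(1)$ and $\Omega/2\preceq\Omega_s\preceq2\Omega$. For $s=\infty$, set $\Omega_s=\Omega$.

*Step 4: the risk.* Let $\mathcal G'$ be the intersection of the preceding events, so that $\mathbb P(\mathcal G')\ge1-n^{-5}$. On $\mathcal G'$, block inversion and (22) give
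$$\|K_s^{-1}k_s(X,x_0)\|^2=\frac{(\Omega_s^2)_{00}}{(\Omega_s)_{00}^2}-1\le(1+o(1))\,\eta^2(\Omega^2)_{00}-1 .$$
By (21), its expectation on $\mathcal G'$ tends to zero.

With $\mathbf f=(f_*(x_i))_{i=0}^n$, the squared bias at $x_0$ is
$$\frac{(\Omega_s\mathbf f)_0^2}{(\Omega_s)_{00}^2}\le\frac{\mathbf f^T\Omega_s\mathbf f}{(\Omega_s)_{00}}\le C\eta\|f_*\|_{\mathcal H}^2\to0 .$$

Finally, the event $\mathcal E=\{K_s\succeq\eta_-I/2\}$ contains $\mathcal G'$ and does not depend on $x_0$. On $\mathcal E$ the estimator interpolates. Since $f_*$ is bounded, its risk at $x_0$ is then at most $n^{1+o(1)}(1+k_s(x_0,x_0))$. By Cauchy–Schwarz, $\mathcal E\setminus\mathcal G'$ contributes $o(1)$ to the expected risk. Hence $\mathbb E[\mathbf 1_{\mathcal E}R(\tilde f)]\to0$ and $\mathbb P(\mathcal E)\to1$. ∎

**Lemma 5.** *The estimates (18) hold.*

*Proof.* Here we write $m=\log n$. Let $P_t$ be the law of a random set that contains each $j\le d$ independently, with odds $\tanh(t\lambda_j)$. Then
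$$e^{t\,x\cdot x'}=e^{t\sum_j\lambda_j}\sum_SP_t(S)\chi_S(u)\chi_S(u').$$
Let $g(\omega)$ be $1/\sinh a\omega$, or $1/(\omega\sinh a\omega)$ for softplus. Let $\Lambda$ be the image under $t=\omega\omega'$ of the measure
$$\tfrac12g(\omega)g(\omega')\,e^{-(1+\sum_j\lambda_j)(\omega-\omega')^2/2}\,d\omega\,d\omega'\quad\text{on }(0,\infty)^2 .$$
Then $\int t^2\,d\Lambda\le C$, and $e^{-C\sqrt t}\le\Lambda[t,\infty)\le Ce^{-c\sqrt t}$ for $t\ge1$.

Insert (3) into $k_\infty$ and take the Gaussian expectation. For $|S|\ge2$ the affine terms do not contribute, and we obtain
$$\hat k_S=\int\big(1\pm(-1)^{|S|}e^{-2t}\big)P_t(S)\,\Lambda(dt), \tag{23}$$
with the plus sign for softplus and the minus sign otherwise. The integral converges because $P_t(S)=O(t^2)$. The Lipschitz property gives $\hat k_{\{j\}}\le\lambda_j$, so the sets with $|S|\le1$ contribute at most $C\kappa^{\tau_0}$ to $\Psi(\kappa)$.

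For a large $C_1$ and $t\ge C_1m^\gamma$, we have $\max_SP_t(S)\le n^{-21}$ and $P_t(|S|\ge2)\ge1/2$. Keeping only these $t$ in (23) gives
$$\Psi(\kappa)\ge\tfrac14\Lambda[C_1m^\gamma,\infty)\ge e^{-Cm^{\gamma/2}}. \tag{24}$$

Next let $t_-=c_2m^\gamma$. The part of (23) with $t\le t_-$ is at most $C\prod_{j\in S}\tanh(t_-\lambda_j)$; for $t\le1$, two of the factors supply the required $t^2$. Its contribution to $\Psi(\kappa)$ is thus at most
$$C\kappa^{\tau_0}\prod_j\big(1+\tanh(t_-\lambda_j)^{1-\tau_0}\big)\le C\kappa^{\tau_0}e^{Ct_-^{1/\gamma}}\le n^{-c},$$
if $c_2$ is small. In particular, $\Psi(\kappa)\le n^{-c}+2\Lambda[t_-,\infty)=o(1)$.

For a large $C_2$, (24) shows that the part with $t\ge t_+=C_2m^\gamma$ contributes at most $\delta\Psi(\kappa)$. Define
$$\tilde k_S=\int_{t_-}^{t_+}P_t(S)\,d\Lambda,\qquad\varphi_\kappa(S)=\min(1,\kappa/\tilde k_S).$$
For $\kappa'\in\{\kappa,\kappa/2\}$, we have shown that
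$$\Psi(\kappa')=\int_{t_-}^{t_+}\mathbb E_{P_t}\varphi_{\kappa'}\,d\Lambda+O(\delta\Psi(\kappa)). \tag{25}$$

Choose a block $I$ of order $m$ indices such that $c\le\tanh(t\lambda_j)\le1/2$ for all $j\in I$ and $t\in[t_-,t_+]$. For $j\in I\setminus S$ we have $P_t(S\cup\{j\})=\tanh(t\lambda_j)P_t(S)$. Hence $\varphi_{\kappa/2}(S\cup\{j\})\ge\varphi_\kappa(S)$, and double counting gives
$$\mathbb E_{P_t}\big[|S\cap I|\,\varphi_{\kappa/2}(S)\big]\ge\mathbb E_{P_t}\Big[\sum_{j\in I\setminus S}\tanh(t\lambda_j)\,\varphi_\kappa(S)\Big].$$
The variables $|S\cap I|$ and $\sum_{j\in I\setminus S}\tanh(t\lambda_j)$ have the same mean, which is of order $m$. By Hoeffding's inequality, both are within a factor $1\pm C_3\delta$ of it, except with probability $4e^{-cC_3^2m^{\gamma/2}}$. Thus
$$\mathbb E_{P_t}\varphi_{\kappa/2}\ge(1-2C_3\delta)\,\mathbb E_{P_t}\varphi_\kappa-Ce^{-cC_3^2m^{\gamma/2}}.$$
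For a large $C_3$, (24) makes the last term at most $\delta\Psi(\kappa)$. Integrating and using (25) completes the proof. ∎

## E Auxiliary Inequalities

**Lemma 6** (Two-constants theorem; Ransford, 1995, Section 4.3). *Let $h$ be subharmonic near the disc $|z|\le r$, and let $M_2\ge0$. Suppose that $h\le M_1$ on the disc and $h\le M_1-M_2$ on $[r/2,r]$. Then $h(0)\le M_1-\vartheta M_2$. Here $\vartheta>0$ is the harmonic measure at $0$ of the slit $[1/2,1]$ in the slit unit disc.*

**Lemma 7** (Matrix Chernoff; Tropp, 2015, Theorems 5.1.1 and 7.2.1). *Let $Z$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$.*

*(i) If $m_1I\preceq\mathbb EZ\preceq m_2I$ and $0<t<1$, then $(1-t)m_1I\preceq Z\preceq(1+t)m_2I$ with probability at least $1-2re^{-t^2m_1/(3R)}$.*

*(ii) If $m_2\ge\max(R,\|\mathbb EZ\|)$, then*
$$\mathbb P(\|Z\|>2m_2)\le2\big(1+\operatorname{Tr}(\mathbb EZ)/m_2\big)e^{-m_2/(3R)}.$$

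Part (ii) does not involve $r$, and extends to trace-class operators by finite-dimensional approximation.
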